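# Convex kernel approximation on algebraic varieties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial kernel of degree $n$, restricted to an algebraic variety $V$, has rank at most $\deg V\cdot O(n)^{\dim V}$. The features in such a factorization take both signs. We ask how many features are needed if they must form a probability vector, so that the approximation only averages values of the kernel. We show that $\deg V\cdot(18n/\sqrt\varepsilon)^{\dim V}$ features give accuracy $\varepsilon$ on every compact subset of $V$, in any ambient dimension, and that this is optimal up to the constant $18$. For $n=1$, this approximates the convex hull of the subset by a polytope whose number of vertices is linear in $\deg V$. We also prove a nearly linear bound for indicator features, which controls the covering numbers of a variety in an arbitrary norm. Both proofs use Kleiman's theorem to reduce to complex curves, and then use potential theory on Riemann surfaces.

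## 1 Introduction

Fix a compact domain $\mathcal X\subset\mathbb R^d$, a degree $n$, and an accuracy $\varepsilon$. The *convex approximation problem* asks for a small set of landmarks $S\subset\mathcal X$, and a probability vector $w(x)\in\mathbb R^S$ for each $x\in\mathcal X$, such that
$$\sup_{x\in\mathcal X}\Big|p(x)-\sum_{s\in S}w_s(x)p(s)\Big|\le\varepsilon\|p\|_{\mathcal X}\quad\text{for all polynomials $p$ of degree at most $n$.}\tag{1.1}$$
One solution serves all polynomial kernels $K$ of degree $n$. Indeed, if $K_S$ is the kernel matrix of the landmarks, then applying (1.1) in each argument gives
$$\sup_{x,y\in\mathcal X}\big|K(x,y)-w(x)^TK_S\,w(y)\big|\le2\varepsilon\|K\|_{\mathcal X\times\mathcal X}.\tag{1.2}$$
This approximation has rank at most $|S|$. It inherits positive semidefiniteness from $K$, as well as any constant upper or lower bound. If $K\ge0$, it is a nonnegative factorization, as required for instance in Sinkhorn's algorithm [17]. We consider two kinds of features.

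- *Convex features* are arbitrary probability vectors $w(x)$.
- *Indicator features* put all the weight on one landmark. They cluster the domain so that every kernel of degree $n$ is nearly block constant.

Suppose $\mathcal X$ lies on an equidimensional variety $V$ of dimension $k$ and degree $D$. Altschuler and Parrilo [2, §3] showed that polynomial kernels then have low rank. Their results imply that with *signed* weights, (1.1) holds with $\varepsilon=0$ and
$$|S|\le\mathrm{HF}_V(n)\le D\cdot O(n)^k,\tag{1.3}$$
where $\mathrm{HF}_V$ is the Hilbert function.

**Key issue: the cost of convexity.** For a general function space, convex weights need exponentially more landmarks than signed weights. Linear functions on a sphere are an example. Lipschitz estimates do not help, since a polynomial bounded on $\mathcal X$ can be arbitrarily steep. The tensoring argument of [2, §4], combined with an idea of Barvinok [4], gives convex features with
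$$|S|\le D\cdot O\big(nL/\sqrt\varepsilon\big)^k,\qquad L=\log(2n/\varepsilon)+\tfrac1k\log D;\tag{1.4}$$
see §2.3. It does not give indicator features. These can be obtained from Euclidean covering bounds in feature space, but passing to a Euclidean norm by John's theorem loses a factor $\mathrm{HF}_V(n)^{k/2}$.

**Is convexity free on a variety?** This leads to our question:

> *At constant accuracy, does the rank bound $D\cdot O(n)^k$ remain true when the features must be convex?*

### 1.1 Contribution: convex features at the rate of the rank bound

We show that it does, and we determine the dependence on the accuracy.

**Theorem 1.1** (Informal version of main results). *Let $\mathcal X$ be any compact subset of an equidimensional variety of dimension $k$ and degree $D$.*

- *Convex features (Theorem 3.1). It suffices to have*
$$|S|\le D\,\big(18n/\sqrt\varepsilon\big)^k.$$
*This is optimal up to the constant $18$ (Proposition 5.1).*
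- *Indicator features (Theorem 4.1). It suffices to have*
$$|S|\le D\cdot O(n\Lambda/\varepsilon)^k,\qquad\Lambda=\log D+k\log(2kn/\varepsilon).$$

**Remarks.**

*The bounds are uniform over varieties.* No constant depends on the ambient dimension, the singularities of $V$, or the shape of $\mathcal X$. Nor must $n$ be large in terms of $V$. This matters for kernels, where $n$ is typically much smaller than $D$.

*The case $n=1$ is a statement in convex geometry.* The convex hull of any compact subset of a curve of degree $D$ is approximated by a polytope with $18D/\sqrt\varepsilon$ vertices (Corollary 3.3). In any norm, the part of the curve in the unit ball has an $\varepsilon$-net of size $O(D\log(2D/\varepsilon)/\varepsilon)$ (Corollary 4.3).

*The Hilbert function bound does not suffice.* An argument that uses the variety only through $\mathrm{HF}_V(n)\le D\binom{n+k}k$ must lose a factor of order $(\log D)^k$ (Proposition 5.2).

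*Adaptivity.* Both landmark sets are built greedily from $\mathcal X$, without knowing $V$.

### 1.2 Techniques

A greedy construction produces points that are separated in some sense, and the task is to bound how many such points lie on $V$. By Kleiman's theorem, it suffices to bound how many lie on each complex *curve*, counted with multiplicity. This reduction loses no factor depending on $d$ or $k$. Its price is that we must handle all curves, including those of large genus on which the given points are isolated real points.

**Convex features.** Each greedy landmark comes with a polynomial that peaks there and is small at *earlier* landmarks. At later landmarks it is only bounded. We place a small neighborhood around each landmark and view the rest of the curve as an electrical network joining these neighborhoods. Green's identity gives one inequality per landmark, with a gain from earlier landmarks and a loss from later ones. Conductances are symmetric, so the gains outweigh the losses when the inequalities are summed.

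**Indicator features.** Here each *pair* of landmarks is separated by its own polynomial, and polynomial peak functions are not given. We use a transcendental peak function instead, defined on a thin complex neighborhood of the real cube.

### 1.3 Related work

**Norming sets.** A solution of (1.1) is a norming set with slack $1/(1-\varepsilon)$. The closest earlier result is [2, Proposition 4.4], which adapts the tensoring argument of [8] to varieties and is applied to sketching in [21]. Norming sets of optimal order in $n$ are known on smooth compact real varieties [6], on convex bodies [10], and on some irregular sets in one variable [15, 16]. See [7] for constructions on other algebraic sets. These works study a fixed domain or ambient dimension as $n\to\infty$, whereas we need uniformity in $V$ for each $n$.

**Polytopes and nets.** Approximating a general convex body takes a number of vertices exponential in $d$ [4, 9, 14]. Our landmark sets are $\varepsilon$-kernels, in the sense of computational geometry [1], for the image of $\mathcal X$ in feature space. The one-sided separation in §3 is a form of convexified packing [3]. The covering bounds for varieties in [5, 19, 20] grow at least polynomially with $d$. In the $\ell_\infty$ norm, the bound of Zhang and Kileel [20] contains a factor $d^k$, and they ask whether the dependence on $d$ can be improved for varieties. Corollary 4.3 has $(\log d)^k$ in its place.

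**Borrowed tools.** The form (1.2) is used with grid landmarks in [18]. Our curve inequalities are lower bounds on multipoint Seshadri constants. Bounding these by potentials with logarithmic poles goes back to Demailly [11], and the passage from curves to varieties is standard [12]. The specialization argument in §5.2 follows an idea of Nagata [13].

### 1.4 Outline

§2 collects preliminaries. §3 treats convex features and §4 treats indicator features. §5 gives examples and lower bounds, and §6 lists open questions.

## 2 Preliminaries

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_S$ for the supremum norm on $S$, and $\mathbb R_{\le n}[x]$ for the real polynomials of degree at most $n$. Throughout, $n\ge1$, $\varepsilon\in(0,1]$, and $\mathcal X$ is nonempty and compact.

### 2.1 Kernels and convex features

The degree of a polynomial kernel is its degree in either argument. Taking $K(x,y)=p(x)+p(y)$ and $x=y$ shows that (1.2) for all $K$ implies (1.1) with accuracy $2\varepsilon$. We therefore work with (1.1), which has the following dual form.

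**Lemma 2.1** (Duality). *A nonempty finite set $S\subset\mathcal X$ admits convex features satisfying (1.1) if and only if*
$$\max_{\mathcal X}p\le\max_Sp+\varepsilon\|p\|_{\mathcal X}\qquad\text{for all }p\in\mathbb R_{\le n}[x].\tag{2.1}$$

*Proof.* The functions $p|_{\mathcal X}$ with $\|p\|_{\mathcal X}\le1$ form a compact, convex, symmetric set. For fixed $x$, the minimax theorem gives
$$\min_w\max_p\Big(p(x)-\sum_sw_sp(s)\Big)=\max_p\Big(p(x)-\max_Sp\Big).\qquad\square$$

### 2.2 Algebraic geometry

**Varieties.** For a real variety $V\subset\mathbb R^d$, let $V_{\mathbb C}$ be its Zariski closure in complex projective space $\mathbb P^d$. Dimension and degree refer to $V_{\mathbb C}$. We always assume that all components have the same dimension $k\ge1$, and we write $D=\deg V$. The upper bounds use only that $\mathcal X$ lies on a complex variety of pure dimension $k$ and degree at most $D$.

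**Reduction to curves.** A real divisor class $M$ on a projective variety is *nef* if $M\cdot\Gamma\ge0$ for every irreducible curve $\Gamma$. Kleiman's theorem [12, Theorem 1.4.9] states that then $M^k\cdot W\ge0$ for every irreducible subvariety $W$ of dimension $k$.

**Lemma 2.2** (From curves to varieties). *Let $x_1,\dots,x_N\in V$ be distinct, and let $\kappa>0$. Suppose that*
$$\sum_i\operatorname{mult}_{x_i}\Gamma\le\kappa\deg\Gamma$$
*for every irreducible curve $\Gamma\subset\mathbb P^d$. Then $N\le D\kappa^k$.*

*Proof.* We may assume $d\ge2$. Blow up $\mathbb P^d$ at the points. Let $H$ be the pullback of the hyperplane class, let $E_i$ be the exceptional divisors, and put $M=\kappa H-\sum_iE_i$. If $W\subset\mathbb P^d$ is irreducible of dimension $j\ge1$, its strict transform $\widetilde W$ satisfies [12, Lemma 5.1.10]
$$M^j\cdot\widetilde W=\kappa^j\deg W-\sum_i\operatorname{mult}_{x_i}W.$$
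An irreducible curve in the blow-up is either a strict transform or lies in some $E_i$, where $M$ restricts to the hyperplane class. So $M$ is nef. Apply Kleiman's theorem to the strict transform of each component of $V_{\mathbb C}$ and sum. $\square$

**Potentials on curves.** Let $\Gamma\subset\mathbb P^d$ be an irreducible curve meeting $\mathbb C^d$. Its normalization $\pi:\Sigma\to\Gamma$ is a compact connected Riemann surface. We regard functions of $z\in\mathbb C^d$ as functions on $\Sigma^\circ=\pi^{-1}(\mathbb C^d)$. The Laplacian $\Delta$ is normalized so that $\Delta\log|t|=\delta_0$ in a local coordinate $t$.

If $\pi(a)=x\in\mathbb C^d$, then $\|z-x\|\asymp|t|^{e_a}$ in a local coordinate at $a$, for some integer $e_a\ge1$. If $a\notin\Sigma^\circ$, define $e_a$ by $\|z\|\asymp|t|^{-e_a}$. The measures
$$\mu_x=\sum_{\pi(a)=x}e_a\delta_a,\qquad\mu_\infty=\sum_{a\notin\Sigma^\circ}e_a\delta_a$$
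have masses $\operatorname{mult}_x\Gamma$ and $\deg\Gamma$, respectively.

**Lemma 2.3** (Poles and growth). *Let $v\not\equiv-\infty$ be subharmonic on $\Sigma^\circ$, with $v\le\kappa\log(1+\|z\|)+O(1)$. Suppose $v\le\log\|z-x\|+O(1)$ near $\pi^{-1}(x)$ for each $x$ in a finite set $T$. Then $\Delta v$ is a signed measure on $\Sigma$ of total mass zero, and*
$$\Delta v\ge\sum_{x\in T}\mu_x-\kappa\mu_\infty.$$

*Proof.* If $\pi(a)\in T$, then $v-e_a\log|t|$ is subharmonic and bounded above on a punctured disc around $a$. It therefore extends subharmonically to the disc. The same holds for $v+\kappa e_a\log|t|$ if $a\notin\Sigma^\circ$. The total mass is zero because $\Sigma$ is compact. $\square$

### 2.3 The standard approach

The following Chebyshev amplification is used in [4].

**Lemma 2.4** (Amplification). *Suppose $S$ violates (2.1). Then for every $m\ge1$ there are $x\in\mathcal X$ and $f\in\mathbb R_{\le mn}[x]$ with*
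$$f(x)=\|f\|_{\mathcal X}=1,\qquad\|f\|_S\le2e^{-m\sqrt{2\varepsilon}}.$$

*Proof.* Let $p$ violate (2.1), with $\|p\|_{\mathcal X}=1$, and let $x$ maximize $p$. Then $q=p+1-p(x)$ maps $\mathcal X$ into $[-1,1]$, maps $S$ into $[-1,1-\varepsilon]$, and has $q(x)=1$. With $T_m$ the Chebyshev polynomial, take
$$f=T_m\Big(\frac{2q+\varepsilon}{2-\varepsilon}\Big)\Big/\,T_m\Big(\frac{2+\varepsilon}{2-\varepsilon}\Big).$$
The numerator is at most $1$ in absolute value on $S$. The denominator is $\cosh(m\alpha)$, where $\alpha=2\operatorname{artanh}\sqrt{\varepsilon/2}\ge\sqrt{2\varepsilon}$. $\square$

A Fekete set $S$ of degree $mn$ has at most $D\binom{mn+k}k$ points, and satisfies $\|f\|_{\mathcal X}\le|S|\,\|f\|_S$ in that degree [2, §4.1]. So it satisfies (2.1) once $e^{m\sqrt{2\varepsilon}}>2|S|$. Taking $m$ of order $kL/\sqrt\varepsilon$ gives (1.4).

## 3 Kernel approximation over a variety: convex features

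Here we remove the factor $L^k$ from (1.4).

**Theorem 3.1** (Convex features over a variety). *Let $\mathcal X$ be a compact subset of a variety of dimension $k$ and degree $D$. There are convex features satisfying (1.1) with*
$$|S|\le D\,\big(18n/\sqrt\varepsilon\big)^k.$$

The standard approach amplifies until the gap exceeds the dimension of a polynomial space. The key ingredient is that a constant gap suffices.

**Proposition 3.2** (Robust Bézout inequality). *Let $x_1,\dots,x_N\in\mathbb C^d$. Let $f_1,\dots,f_N$ be complex polynomials of degree at most $n$ such that*
$$f_i(x_i)=1,\qquad|f_i(x_j)|\le\tfrac1{50}\ \text{ for }j<i,\qquad|f_i(x_j)|\le1\ \text{ for }j>i.$$
*Then every irreducible curve $\Gamma\subset\mathbb P^d$ satisfies $\sum_i\operatorname{mult}_{x_i}\Gamma\le4n\deg\Gamma$.*

*Proof of Theorem 3.1.* Put $m=\lceil3.3/\sqrt\varepsilon\rceil$, so that $2e^{-m\sqrt{2\varepsilon}}\le1/50$ and $4m\le18/\sqrt\varepsilon$. Start with any $x_1\in\mathcal X$ and $f_1=1$. While $\{x_1,\dots,x_{i-1}\}$ violates (2.1), let $x_i$ and $f_i$ be given by Lemma 2.4.

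After $N$ steps, the points are distinct and satisfy the hypotheses of Proposition 3.2 with degree $mn$. By Lemma 2.2, $N\le D(4mn)^k$. So the process stops within this many steps, and Lemma 2.1 provides the features. $\square$

**Corollary 3.3** (Convex hulls of varieties). *Let $C=\operatorname{conv}\mathcal X$. There is a polytope $P$ with at most $D(18/\sqrt\varepsilon)^k$ vertices, all in $\mathcal X$, such that*
$$P\subset C\subset P+\tfrac\varepsilon2(C-C).$$

*Proof.* Take $n=1$ and $P=\operatorname{conv}S$. For linear $\ell$, apply (2.1) to $\ell-\frac12(\max_C\ell+\min_C\ell)$. This gives the required inequality between support functions. $\square$

**Remark 3.4** (Norming sets). Taking $\varepsilon=1/2$ gives a norming set with slack $2$ and at most $D(26n)^k$ points. This sharpens [2, Proposition 4.4] and needs no hypothesis on $D$. It applies in particular to $V=\mathbb R^d$.

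The rest of this section proves Proposition 3.2.

### 3.1 A reciprocity inequality

**Lemma 3.5** (Reciprocity). *Let $\Sigma$ be a compact connected Riemann surface. Let $B_1,\dots,B_N\subset\Sigma$ be disjoint compact subsurfaces with nonempty smooth boundaries, not necessarily connected. Let $v_1,\dots,v_N$ be real functions on $\Sigma$, smooth except at finitely many points. Assume that these points lie off the boundaries, and that near each of them every $v_i$ is a multiple of $\log|t|$ plus a smooth function. Put*
$$A_{ij}=\max_{\partial B_j}v_i-\min_{\partial B_i}v_i,$$
*and suppose that:*

1. *$A_{ij}+A_{ji}\le0$ for all $i\ne j$;*
2. *$\Delta v_i\ge\nu_i-\nu$, where $\nu_i$ and $\nu$ are finite positive measures and $\nu_i$ is supported in $B_i$.*

*Then $\sum_i\nu_i(\Sigma)\le\nu(\Sigma)$.*

*Proof.* Let $\Omega=\Sigma\setminus\bigcup_jB_j$. Let $h_i$ be the continuous function that equals $1$ on $B_i$, equals $0$ on every other $B_j$, and is harmonic in $\Omega$. Its restriction to $\overline\Omega$ is smooth. By the maximum principle, $0\le h_i\le1$ and $\sum_ih_i=1$.

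Let $\sigma_i=\frac1{2\pi}\partial_{\mathbf n}h_i\,ds$ on $\partial\Omega$, where the normal $\mathbf n$ points into $\Omega$. This measure is nonpositive on $\partial B_i$ and nonnegative on $\partial B_j$ for $j\ne i$. Define
$$c_{ij}=\sigma_i(\partial B_j)=\int h_j\,d\sigma_i.$$
Green's identity on $\Omega$ gives $c_{ij}=c_{ji}$ and $\sum_jc_{ij}=0$. Also $c_{ij}\ge0$ for $i\ne j$.

Apply Green's identity to $h_i$ and $v_i$, on $\Omega$ and on $B_i$, and add the results. The terms containing $\partial_{\mathbf n}v_i$ cancel. Using the signs of $\sigma_i$ and $c_{ii}=-\sum_{j\ne i}c_{ij}$, we obtain
$$\int_\Sigma h_i\,\Delta v_i=\int_{\partial\Omega}v_i\,d\sigma_i\le\sum_{j\ne i}c_{ij}A_{ij}.$$
By hypothesis 2, the left side is at least $\nu_i(\Sigma)-\int h_i\,d\nu$. Summing over $i$ gives
$$\sum_i\nu_i(\Sigma)-\nu(\Sigma)\le\sum_{i<j}c_{ij}(A_{ij}+A_{ji})\le0.\qquad\square$$

### 3.2 Proof of Proposition 3.2

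Discard the points that are not on $\Gamma$, together with their polynomials. We may assume that at least one remains, and we use the notation of §2.2.

**Construction.** Define
$$F=(f_1,\dots,f_N,\eta z_1,\dots,\eta z_d),$$
where $\eta>0$ is so small that $\|F(x_j)\|_\infty\le1$ for all $j$. Choose an even integer $b$ with $(N+d)^{1/b}\le1.01$. On $\Sigma^\circ$, put
$$\psi_i=\|F-F(x_i)\|_{\ell_b},\qquad v_i=\log\psi_i+3\log|f_i|.$$
Each $\psi_i$ is proper, and is smooth where it is positive. Each $f_i$ has finitely many zeros on $\Sigma^\circ$, since $f_i(x_i)=1$. By Sard's theorem, we can choose $r\in[0.019,0.02]$ that is a regular value of every $\psi_j$ and is not the value of any $\psi_j$ at a zero of any $f_i$.

The sets $B_i=\{\psi_i\le r\}$ are compact subsurfaces with nonempty smooth boundaries. They are disjoint, because $\|F(x_i)-F(x_j)\|_{\ell_b}\ge0.98>2r$ for $i\ne j$.

**Analysis step 1: the Laplacians.** The function $v_i$ is the logarithm of the $\ell_b$ norm of the polynomial map $f_i^3\cdot(F-F(x_i))$. This map has degree at most $4n$, vanishes at $x_i$, and is not identically zero on $\Gamma$. Hence $v_i$ is subharmonic on $\Sigma^\circ$, and Lemma 2.3 gives
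$$\Delta v_i\ge\mu_{x_i}-4n\mu_\infty.$$
At any point of $\Sigma$, factoring out the lowest power of a local coordinate shows that $v_i$ has the form required in Lemma 3.5. By the choice of $r$, none of its singularities lies on a boundary $\partial B_j$.

**Analysis step 2: the boundary values.** On $\partial B_i$ we have $\psi_i=r$ and $|f_i|\ge1-r$. On $\partial B_j$ we have $\psi_i\le r+2.02$ and $|f_i|\le|f_i(x_j)|+r$. Therefore
$$e^{A_{ij}}\le\frac{2.04\,\big(|f_i(x_j)|+0.02\big)^3}{0.019\cdot0.98^3}.$$
For $i\ne j$, one of $|f_i(x_j)|$ and $|f_j(x_i)|$ is at most $0.02$, and the other is at most $1$. Thus
$$e^{A_{ij}+A_{ji}}\le\frac{2.04^2\,(0.04\cdot1.02)^3}{0.019^2\cdot0.98^6}<0.89.$$
Lemma 3.5, with $\nu_i=\mu_{x_i}$ and $\nu=4n\mu_\infty$, completes the proof. $\square$

## 4 Kernel approximation over a variety: indicator features

Indicator features satisfying (1.1) exist exactly when $S$ is an $\varepsilon$-net of $\mathcal X$ in the metric
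$$\rho_n(x,y)=\max\big\{|p(x)-p(y)|:\ p\in\mathbb R_{\le n}[x],\ \|p\|_{\mathcal X}\le1\big\}.$$

**Theorem 4.1** (Indicator features over a variety). *Let $\mathcal X$ be a compact subset of a variety of dimension $k$ and degree $D$. There are indicator features satisfying (1.1) with*
$$|S|\le D\,(cn\Lambda/\varepsilon)^k,\qquad\Lambda=\log D+k\log(2kn/\varepsilon),$$
*where $c$ is a universal constant.*

The key ingredient is a packing bound that depends only logarithmically on the number of separating polynomials.

**Proposition 4.2** (Packing a variety in a cube). *Let $F:\mathbb R^d\to\mathbb R^M$ be a polynomial map of degree at most $n$. Let $x_1,\dots,x_N\in V$ satisfy $\|F(x_i)\|_\infty\le1$, and $\|F(x_i)-F(x_j)\|_\infty\ge\varepsilon$ for $i\ne j$. Then*
$$N\le D\,\big(63\,n\log(30M)/\varepsilon\big)^k.$$

*Proof of Theorem 4.1.* Consider $N\ge2$ points of $\mathcal X$ with pairwise $\rho_n$-distances greater than $\varepsilon$. Choose one separating polynomial for each pair. Then $30M\le15N^2\le N^6$, so Proposition 4.2 gives
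$$N\le D\,(378\,n\log N/\varepsilon)^k.$$
Take logarithms and use $k\log\log N\le\frac12\log N+k\log(2k)$. This gives $\log N=O(\Lambda)$, and substituting back bounds $N$ as claimed. A separated set of maximum size is an $\varepsilon$-net. $\square$

**Corollary 4.3** (Covering numbers in any norm). *Let $B$ be the unit ball of any norm on $\mathbb R^d$. Then $V\cap B$ is covered by*
$$D\cdot O\Big(\frac{\log D+k\log(2k/\varepsilon)}{\varepsilon}\Big)^k$$
*translates of $\varepsilon B$. For the $\ell_\infty$ norm, $D\,(63\log(30d)/\varepsilon)^k$ translates also suffice.*

*Proof.* On $\mathcal X=V\cap B$, the metric $\rho_1$ dominates the norm, so Theorem 4.1 applies. For the second claim, take $F$ to be the identity in Proposition 4.2. $\square$

### 4.1 A potential with prescribed poles

**Lemma 4.4.** *Let $y_1,\dots,y_N\in[-1,1]^M$ be $\varepsilon$-separated in $\ell_\infty$, and put $\kappa=63\log(30M)/\varepsilon$. There is a plurisubharmonic function $U$ on $\mathbb C^M$, finite away from the $y_i$, such that*

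- *$U(\zeta)\le\kappa\log(1+\|\zeta\|)+O(1)$ everywhere;*
- *$U(\zeta)\le\log\|\zeta-y_i\|+O(1)$ near each $y_i$.*

*Proof.* Let $g$ be the Green function of $[-2,2]$, given by $g(2\cosh(\alpha+\mathrm i\theta))=|\alpha|$. It is continuous, nonnegative and subharmonic, and $g(\xi)\le\log(1+|\xi|)+O(1)$. The identities $\operatorname{Re}\xi=2\cosh\alpha\cos\theta$ and $\operatorname{Im}\xi=2\sinh\alpha\sin\theta$ give
$$\tfrac13|\operatorname{Im}\xi|\le g(\xi)\le|\operatorname{Im}\xi|\qquad\text{if }|\operatorname{Re}\xi|\le\tfrac32\text{ and }|\operatorname{Im}\xi|\le1.$$
Put $R=\log(30M)$ and $\tau=\varepsilon/(3R)$, so that $\kappa=21/\tau$. Define $u(\zeta)=\kappa\max_lg(\zeta_l)$.

Near $y_i$, use the coordinate $\omega=(\zeta-y_i)/\tau$. The boxes
$$Q_i=\{\|\operatorname{Re}\omega\|_\infty\le R,\ \|\operatorname{Im}\omega\|_\infty\le1\}$$
are disjoint. On $Q_i$ we have $7\|\operatorname{Im}\omega\|_\infty\le u\le21\|\operatorname{Im}\omega\|_\infty$. The function
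$$\phi_i=7+\log\max_l|\tanh(\omega_l/2)|-\frac1M\sum_l\operatorname{Re}\cosh\omega_l$$
is plurisubharmonic near $Q_i$. On $Q_i$ we have $|\tanh(\omega_l/2)|\le1$ and $\operatorname{Re}\cosh\omega_l\ge\frac14e^{|\operatorname{Re}\omega_l|}$. We compare $\phi_i$ with $u$ on three parts of $Q_i$.

- Where $\|\operatorname{Im}\omega\|_\infty=1$, we have $\phi_i<7\le u$.
- Where $\|\operatorname{Re}\omega\|_\infty=R$, we have $\phi_i\le7-30/4<0\le u$.
- Where $\|\omega\|_\infty=1/9$, we have $\phi_i\ge7-\log27-\cosh(1/9)>21/9\ge u$.

Define $U=\phi_i$ where $\|\omega\|_\infty\le1/9$, and $U=\max(\phi_i,u)$ on the rest of $Q_i$. Outside the boxes, put $U=u$. By the strict inequalities, $U=u$ near $\partial Q_i$ and $U=\phi_i$ near $\{\|\omega\|_\infty=1/9\}$. So $U$ is plurisubharmonic, and it has the stated growth and poles. $\square$

### 4.2 Proof of Proposition 4.2

Apply Lemma 4.4 to $y_i=F(x_i)$, and let $\Gamma$ be an irreducible curve. If $\Gamma$ contains at most one of the points, then $\sum_i\operatorname{mult}_{x_i}\Gamma\le\deg\Gamma$.

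Otherwise $F$ is nonconstant on $\Gamma$, so $v=U\circ F$ is not identically $-\infty$ there. Lemma 2.3 gives $\Delta v\ge\sum_i\mu_{x_i}-\kappa n\mu_\infty$. Taking total masses yields
$$\sum_i\operatorname{mult}_{x_i}\Gamma\le\kappa n\deg\Gamma.$$
Since $\kappa n\ge1$, this holds in both cases. Lemma 2.2 gives $N\le D(\kappa n)^k$. $\square$

## 5 Examples

### 5.1 Some standard varieties

The table evaluates Theorem 3.1 using dimensions and degrees from [2, §5]. Here $t=18n/\sqrt\varepsilon$, and each bound holds for every compact subset of the variety.

| Variety | Dimension | Convex features |
|---|---|---|
| $k$-sparse vectors in $\mathbb R^d$ | $k$ | $\binom dk\,t^k$ |
| symmetric rank-1 matrices of size $m$ | $m$ | $2^{m-1}t^m$ |
| trigonometric moment curve in $\mathbb R^d$ | $1$ | $d\,t$ |
| $\mathrm{SO}(3)$ | $3$ | $8t^3$ |

Uniformity in $V$ also covers function spaces other than polynomials. Let $q$ be a real polynomial of degree at most $D$ with no zeros on a compact set $E\subset\mathbb R$. The map $x\mapsto(x^j/q(x))_{j=0}^D$ sends $E$ into a curve of degree at most $D$. So $18D/\sqrt\varepsilon$ convex features serve all rational functions $p/q$ with $\deg p\le D$, however close the poles are to $E$.

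### 5.2 Sharpness

Call a finite set *$(n,\varepsilon)$-peaked* if, for each of its points, some polynomial of degree at most $n$ equals $1$ there and takes values in $(-1,1-\varepsilon)$ at the other points. By (2.1), every point of such a domain must be a landmark.

**Proposition 5.1** (Lower bounds). *Let $\varepsilon\le1/2$.*

1. *For every variety $V$ of dimension $k$ and degree $D$, and every $n\ge2D$, some finite $\mathcal X\subset V$ requires at least $D\,(n/(16\sqrt\varepsilon))^k$ convex features.*
2. *For every $k\ge1$ and every even $D\ge2$, there is a variety of dimension $k$ and degree $D$ for which this holds for all $n\ge1$.*

*Proof.* *A peaked subset of the ball.* Let $G_m$ be the polynomial of degree $m\ge1$ with
$$G_m(2-2\cos\theta)=\frac1{2m+1}\sum_{|j|\le m}\cos j\theta=\frac{\sin((2m+1)\theta/2)}{(2m+1)\sin(\theta/2)}.$$
Write $t=2\sin(\theta/2)\le\theta$ for $\theta\in[0,\pi]$. If $\theta\le\pi/m$, then $1-\cos j\theta\ge2j^2\theta^2/\pi^2$ gives $1-G_m(t^2)\ge m^2t^2/15$. If $\theta\ge\pi/m$, then $|G_m(t^2)|\le m/(2m+1)<1/2$. The term $j=0$ ensures that $G_m(t^2)>-1$. Hence $G_m(0)=1$, and
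$$-1<G_m(t^2)<1-\varepsilon\qquad\text{for }4\sqrt\varepsilon/m\le t\le2.$$
Let $Y_m$ be a maximal $4\sqrt\varepsilon/m$-separated subset of the unit ball of $\mathbb R^k$. Comparing volumes gives $|Y_m|\ge(m/(4\sqrt\varepsilon))^k$. The polynomials $G_m(\|x-y\|^2)$ show that $Y_m$ is $(2m,\varepsilon)$-peaked.

*Proof of 2.* Lift $Y_n$ to the upper half of the unit sphere in $\mathbb R^{k+1}$. Distances do not decrease, so the polynomials $G_n(2-2\langle x,y\rangle)$ show that the lift is $(n,\varepsilon)$-peaked.

Let $V$ be the union of $D/2$ copies of the sphere in disjoint blocks of coordinates. Give each copy an extra coordinate, equal to $1$ on that copy and $0$ on the others. Multiplying the constant term of a peak polynomial by this coordinate makes it vanish on the other copies. So the union of the lifts is $(n,\varepsilon)$-peaked, and it has at least $\frac D2(n/(4\sqrt\varepsilon))^k$ points.

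*Proof of 1.* Put $s=n-D+1$. We first find $D$ real smooth points at which polynomials of degree at most $n$ realize all $s$-jets simultaneously.

A general complex affine subspace $\{\ell_1=\dots=\ell_k=0\}$ meets $V_{\mathbb C}$ transversally in smooth points $b_1,\dots,b_D\in\mathbb C^d$. Choose polynomials $g_i$ of degree at most $D-1$ with $g_i(b_j)=\delta_{ij}$. The $\ell_j$ are local coordinates at each $b_i$. So the polynomials $g_i\ell^\alpha$ with $|\alpha|\le s$, which have degree at most $n$, give a triangular basis of the $s$-jets at these points.

Let $W_i$ be the set of affine smooth points of $V_{\mathbb C}$ on the component through $b_i$. Evaluation of $s$-jets is a map of algebraic vector bundles over $\prod_iW_i$. It is therefore surjective on a nonempty Zariski open set. Real points are Zariski dense in each $W_i$, because $V_{\mathbb C}$ is the closure of $V$. So the map is surjective at some real tuple $(a_1,\dots,a_D)$, whose entries are necessarily distinct.

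Choose real analytic charts $\gamma_i:(\mathbb R^k,0)\to(V,a_i)$. Taking real parts, we obtain for each $|\alpha|\le s$ a polynomial $P_{i,\alpha}\in\mathbb R_{\le n}[x]$ with
$$P_{i,\alpha}(\gamma_j(y))=\delta_{ij}\,y^\alpha+O(\|y\|^{s+1}).$$
Thus $\tau^{-|\alpha|}P_{i,\alpha}(\gamma_j(\tau y))\to\delta_{ij}y^\alpha$ as $\tau\to0$.

Let $m=\lfloor s/2\rfloor\ge n/4$, and put $\mathcal X_\tau=\bigcup_i\gamma_i(\tau Y_m)$. Take a peak polynomial on one copy of $Y_m$ and extend it by zero to the other copies. By the last limit, its values are approached as $\tau\to0$ by the values on $\mathcal X_\tau$ of polynomials of degree at most $n$. Divide these polynomials by their values at the peak. The finitely many strict inequalities persist, so $\mathcal X_\tau$ is $(n,\varepsilon)$-peaked for small $\tau$. It has at least $D(n/(16\sqrt\varepsilon))^k$ points. $\square$

### 5.3 Degree versus Hilbert function

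Write $\mathrm{HF}_{\mathcal X}(n)$ for the dimension of $\mathbb R_{\le n}[x]$ restricted to $\mathcal X$.

**Proposition 5.2.** *Fix $k\ge1$. For arbitrarily large $D$, there is a finite set $\mathcal X$ with $\mathrm{HF}_{\mathcal X}(n)\le D\binom{n+k}k$ for all $n$ that requires $\Omega_k(D\log^kD)$ convex features for $n=1$ and $\varepsilon=1/2$.*

*Proof.* Normalized random sign vectors give $N$ unit vectors in dimension $d=O(\log N)$ with pairwise inner products in $(-\frac12,\frac12)$. They form a $(1,\frac12)$-peaked set $\mathcal X$.

For a small constant $c>0$ and $n\le c\log N$, we have $\mathrm{HF}_{\mathcal X}(n)\le\binom{n+d}n\le\sqrt N$. For larger $n$, we have $\mathrm{HF}_{\mathcal X}(n)\le N$ and $\binom{n+k}k\ge(c\log N)^k/k!$. So $D=\lceil k!\,N/(c\log N)^k\rceil$ works for large $N$. $\square$

## 6 Discussion

**Is the logarithm needed for indicator features?** At fixed dimension and accuracy, Proposition 5.1 shows that Theorem 4.1 is optimal up to the factor $\Lambda^k$. We do not know whether this factor can be removed. By Lemma 2.2, it would suffice to remove it for curves, with points counted by multiplicity.

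**Features tailored to one kernel?** Our features serve all kernels of degree $n$, and the lower bounds use this. For a single nonnegative kernel, Theorem 3.1 bounds the approximate nonnegative rank, but the best dependence on $\varepsilon$ may be smaller.

**Algorithmic questions.** For a finite dataset, each greedy step in Theorem 3.1 and each vector $w(x)$ can be computed by linear programming. It would be useful to compute features of comparable size in time nearly linear in the number of data points.
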